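# A Tight Threshold for Dimension-Free Byzantine Robustness Under Shuffling and Norm-Bounded Secure Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract**—Federated learning systems protect workers by showing the server only shuffled messages or sums, whereas the most accurate Byzantine-robust rules inspect individual updates. We determine when this conflict is inherent. The server runs $T$ adaptive rounds with cohorts of at least $s$ stateful workers. In each round it sees their shuffled $q$-ary messages, or the sum of their norm-bounded vectors, which counts as $q=2$. A fraction $b$ of the $n$ workers is Byzantine and sees the honest aggregate before responding. For learning a $d$-dimensional Gaussian mean, we prove a threshold at $q\ln T\asymp b^2s$. Below it, every protocol has error $\Omega\big(b\sqrt{d/(\ln q\,\ln(qT))}\big)$, even with no privacy requirement. Above it, a list-decoding scheme has dimension-free error, provided that $b$ and $d/n$ are below a constant and $T$ exceeds a fixed polynomial in $nd$. Under the same provisos, the lower bound is tight for constant $q$ and $\ln T\le d$. For arbitrary learning tasks, shuffle protocols below the threshold can be simulated by statistical queries of tolerance $b/(16q)$. Conversely, queries of tolerance $4b$ can be answered robustly and with differential privacy, given polynomially many workers. The list-decoding scheme is neither private nor computationally efficient.

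**Index Terms**—Federated learning, Byzantine robustness, shuffle model, secure aggregation, statistical queries

## 1 Introduction

Federated learning must protect workers from a curious server and the model from Byzantine workers. The first goal is usually pursued by hiding individual updates behind a shuffler or a secure sum. The second is usually pursued by comparing individual updates. How to reconcile the two is a recognized open problem [3, Sec. 5.4].

Ma *et al.* [1] proposed an appealing answer, DPBFL. Each worker maintains a local model, as in RSA [2], and submits one randomized trit per coordinate through a shuffler. The server merely adds the trits, and robustness follows from their boundedness. Secure aggregation with input validation [4], [5] rests on the same principle.

The price is a dependence on the dimension. With a Byzantine fraction $b$, the convergence bound of [1] has a term proportional to $b^2d$. In contrast, a server that sees individual samples can learn the mean of $\mathcal N(\omega^*,I_d)$ with error $O(b+\sqrt{d/n})$ [6], and nearly as well in polynomial time [7].

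It is not evident that this gap is necessary. Workers have memory, and over many rounds they send far more bits than it takes to describe their data. The server can address chosen subsets, cross-check answers and distribute keys. If senders are identified, one-bit messages already suffice to download every sample. We ask whether any such strategy restores dimension-free robustness when individual messages stay hidden. Our contributions are as follows:

- We give an attack on every protocol that uses $T$ rounds of $q$-ary shuffles or norm-bounded sums over cohorts of at least $s$ workers. If $b^2s\ge200q\ln(100qT)$, it forces error $\tilde\Omega(b\sqrt d)$ on Gaussian mean estimation for polynomial $q$ and $T$. The attacker must see the current honest aggregate. For shuffles with much larger cohorts, even this is unnecessary.
- We show that the condition is tight up to a constant factor, for small $b$ and $d/n$ and for $T$ above a fixed polynomial in $nd$. Once $q\ln T$ exceeds a constant multiple of $b^2s$, a list-decoding scheme has dimension-free error. The critical message length is therefore $\log_2(b^2s/\ln T)\pm O(1)$ bits.
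- We characterize shuffle protocols below the threshold for all learning tasks. For constant $q$ and polynomially many workers, they are equivalent to statistical query algorithms of tolerance $\Theta(b)$, with or without differential privacy. The summation protocol of [1] suffices to realize all of them, up to a constant factor in $b$.

### 1.1 Related Work

The closest lower bound for anonymous aggregation is that of Karimireddy *et al.* [10]. They show that permutation-invariant aggregation of memoryless stochastic gradients cannot converge, and they escape this bound by giving workers momentum. Our bound allows arbitrary worker memory. The manipulation attacks of Cheu *et al.* [11] and Acharya *et al.* [12] exploit local privacy or a small total communication budget. We assume neither.

Allouah *et al.* [13] and Xiang *et al.* [14] bound the joint cost of privacy and robustness when the server receives individual messages. The dimension-free filter of [8] also needs individual messages, and Zhu *et al.* [9] apply robust estimators to secure sums over small buckets. Recent work defends shuffle protocols against poisoning [15], [16]. To our knowledge, no earlier work gives a dimension-dependent lower bound for stateful, multi-round protocols whose only restriction is that the server sees aggregates.

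Several ideas come from elsewhere. That about $\sqrt n$ rushing players can cancel the fluctuation of a sum is familiar from collective coin flipping [20]. Abbe *et al.* [18] show that gradient descent with large batches and low precision reduces to statistical queries [17], which is the nearest analogue of our simulation. Hiding a random direction from such queries is standard [21], as is answering them privately [27]. Our decoder descends from the reconstruction attack of Dinur and Nissim [19].

The new point in the threshold is that Byzantine workers can add messages to a histogram but cannot remove any. The attack must therefore cover the histogram from above, and the server can list-decode beyond the unique decoding radius. This is why the threshold involves the product $q\ln T$.

### 1.2 Organization

Section 2 collects the tools, and Section 3 defines the model. Section 4 presents the attack, the decoding scheme and the theorems. Section 5 compares the resulting bounds, and Section 6 concludes. All proofs are in the Appendix.

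## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm. The symbols $\lesssim$ and $\asymp$ hide universal constants. The normal distribution function satisfies $\Phi(x)\ge1/2+x/3$ on $[0,1]$.

### 2.1 Statistical Queries

A statistical query (SQ) algorithm accesses a distribution $P$ by adaptively submitting functions $\psi$ with values in $[0,1]$. An oracle of tolerance $\tau$ returns any number within $\tau$ of $\mathbb E_P\psi$. The algorithm must succeed against every such oracle [17].

### 2.2 Shuffle Protocol for Summation

In the protocol SPS of [1], a worker holding $x\in\{-1,0,1\}$ submits $x$ with probability $1-\gamma$ and a uniform trit otherwise. For $r$ honest workers and $\epsilon_1,\delta_1\in(0,1)$, the honest histogram is $(\epsilon_1,\delta_1)$-differentially private whenever

$$\gamma\ge\max\left\{\frac{42\ln(2/\delta_1)}{(r-1)\epsilon_1^2},\ \frac{81}{(r-1)\epsilon_1}\right\}.\tag{1}$$

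See [1, Theorem 1] and [22].

### 2.3 Probabilistic Tools

We use the Hoeffding, McDiarmid and Gaussian concentration inequalities, together with the following facts.

**Fact 1 (Chernoff).** Let $X$ be a sum of independent $[0,1]$-valued variables with mean $\mu$. Then $\ln\mathbb Ee^{uX}\le(e^u-1)\mu$. For $u\in(0,1]$, this gives $\mathbb P[X>(1+u)\mu+\Lambda/u]\le e^{-\Lambda}$. Also, $\mathbb P[X\ge2\mu]\le e^{-\mu/3}$ and $\mathbb P[X\le\mu/2]\le e^{-\mu/8}$.

**Fact 2 (Hypercontractivity [24]).** Let $U,W$ be jointly Gaussian standard vectors with cross-covariance $\rho I_d$, and let $\tilde g(U)=\mathbb E[g(W)\mid U]$. For $k\ge1$, we have $\|\tilde g\|_{L^k}\le\|g\|_{L^{1+\rho^2(k-1)}}$. Moreover, $\operatorname{Var}\tilde g\le\rho^2\operatorname{Var}g$.

**Fact 3 (Sudakov minoration for signs [25, Theorem 5.3.3]).** Let $v_1,\dots,v_L$ have entries in $[-1,1]$ and pairwise distances at least $a$. For a uniform sign vector $\chi$ and a universal $c_0>0$,

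$$\mathbb E\max_j\langle\chi,v_j\rangle\ge c_0\min\{a\sqrt{\ln L},\,a^2\}.$$

**Fact 4 (Halfspaces [26]).** With probability at least $0.99$, the empirical measure of $n$ i.i.d. points in $\mathbb R^d$ is within $C_0\sqrt{d/n}$ of the true measure on every halfspace. Here $C_0$ is universal.

## 3 System Model and Security Model

### 3.1 System Model

There are one server and $n$ workers. Worker $i$ holds data $\xi_i$, drawn independently from $P$, and an independent private seed. A random string $R$, independent of the data and seeds, contains the server's coins and any keys or correlated randomness.

**Definition 1.** A *$(q,s,T)$-protocol*, where $q\ge2$, has at most $T$ rounds. In round $t$, based on $R$ and the earlier aggregates, the server selects a cohort $\mathcal C_t$ of size $n_t\ge s$ and one of two channels:

- *Shuffle.* Each member submits one of $q$ symbols, which we identify with the standard basis of $\mathbb R^q$.
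- *Bounded sum.* Each member submits a vector in the Euclidean unit ball of any finite dimension.

The server receives only the sum $Z_t$ of the submissions. For a shuffle, this is their histogram. An honest worker submits $\phi_{i,t}(\xi_i,\mathrm{seed}_i)$, where the function $\phi_{i,t}$ may depend arbitrarily on $R,Z_1,\dots,Z_{t-1}$. The output is a function of $R,Z_1,\dots,Z_T$.

The definition allows local models, momentum, error feedback and local noise. A protocol that uses only bounded sums is a $(2,s,T)$-protocol. If workers send several messages at once, each counts as a round, since mixing them in one shuffler only gives the server less information. The server of DPBFL uses only coordinate-wise sums of trits, so $K$ iterations of DPBFL form a $(3,n,Kd)$-protocol.

Throughout, $\Lambda=\ln(100qT)$.

### 3.2 Security Model

A set $\mathcal B$ of at most $bn$ workers is Byzantine, where $0<b\le1/2$. When selected, they submit arbitrary symbols or arbitrary vectors in the unit ball.

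As is customary, the adversary is *omniscient* unless stated otherwise: it knows $P$, $R$, the data and the current honest submissions. A *blind* adversary knows only $P$, $R$ and the past aggregates. All protocols that we construct resist an omniscient adversary.

**Definition 2.** Let $P=\mathcal N(\omega^*,I_d)$ with $\|\omega^*\|\le\sqrt d$. The *minimax error* $\mathcal E(q,s,T)$ is the infimum of all $\alpha$ for which some $(q,s,T)$-protocol outputs $\hat\omega$ with $\|\hat\omega-\omega^*\|\le\alpha$ with probability at least $2/3$, for every $\omega^*$, every $\mathcal B$ and every attack.

This is federated learning with i.i.d. workers and the smooth, strongly convex loss $\frac12\|\omega-\xi\|^2$.

**Definition 3.** A protocol is *$(\epsilon,\delta)$-differentially private* if its sequence of honest aggregates is $(\epsilon,\delta)$-differentially private under replacement of one honest worker's data. This must hold for all Byzantine workers who see only $R$ and those aggregates.

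## 4 Our Construction

### 4.1 The Erasure Attack

The attack replaces every aggregate by a target that does not depend on the workers' data. Assume that

$$b^2s\ge200\,q\Lambda.\tag{2}$$

Given $R$ and the past aggregates, define the *query* of round $t$ and its mean by

$$\psi_t(\xi)=\frac1{n_t}\sum_{i\in\mathcal C_t}\mathbb E_{\mathrm{seed}}\,\phi_{i,t}(\xi,\mathrm{seed}),\qquad\mu_t=\mathbb E_P\psi_t.$$

An *answer rule* produces a vector $a_t$ from $R$ and the past aggregates. It may depend on $P$, but not on the data, the seeds or $\mathcal B$. The answer determines the target as follows.

- *Bounded sum.* The answer is *valid* if $\|a_t-\mu_t\|\le b/8$. The target is $Z_t=(1-b/2)n_ta_t$.
- *Shuffle.* The answer must be nonnegative with $\sum_ya_{t,y}\le1+b/8$. It is *valid* if $a_t\ge\mu_t$ coordinate-wise. Put

$$M_{t,y}=\left\lceil(1+b/8)(1-b/2)\,n_ta_{t,y}+8\Lambda/b\right\rceil.\tag{3}$$

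By (2),

$$\sum_yM_{t,y}\le e^{-b/4}n_t+9q\Lambda/b\le(1-b/7)n_t.$$

Let $w_t=\lfloor bn_t/(7q)\rfloor$. For each $y<q$, obtain the target $Z_{t,y}$ by adding to $M_{t,y}$ an independent uniform element of $\{0,\dots,w_t\}$. Choose $Z_{t,q}$ so that the total is $n_t$. Then $Z_t\ge M_t$ coordinate-wise.

The *reference run* is the run in which the server receives these targets in every round. It is independent of the data, the seeds and $\mathcal B$.

**Algorithm 1.** The Erasure Attack

```
Select each worker independently with probability b/2
if more than bn are selected then corrupt nobody and stop
Corrupt the selected workers
for t = 1, ..., T do
  Compute the answer a_t and the target Z_t
  Observe the honest aggregate N_t
  If possible, submit messages whose sum is Z_t - N_t
end for
```

### 4.2 The List-Decoding Scheme

Suppose that worker $i$ holds a string $x_i\in\{0,1\}^\ell$. Fix integers $1\le J\le q/2$ and $L\ge2$. For a sufficiently large universal constant $C_1$, put

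$$h=J\ln L,\qquad\kappa=C_1\left(\frac hs+\frac{b^2s}{h}\right).\tag{4}$$

The scheme consists of three subalgorithms:

- $\mathsf{Init}$: Let $\pi=\min\{1,2s/n\}$. Independently for each round and worker $i$, put $i$ in the cohort with probability $\pi$ and give it a uniform group $g(i)\in\{1,\dots,J\}$. For each round, also draw independent uniform signs $\chi(i,x)$ for all $i$ and all $x\in\{0,1\}^\ell$. Skip the rounds whose cohort has fewer than $s$ members.
- $\mathsf{Encode}$: A cohort member $i$ submits the symbol $(g(i),\chi(i,x_i))$.
- $\mathsf{Decode}$: Call a dataset $x'=(x'_1,\dots,x'_n)$ *consistent* if there is a set $B$ of at most $bn$ workers with the following property. In every round, the histogram that the cohort members outside $B$ would submit on $x'$ is coordinate-wise at most the received one. Output a maximal list of consistent datasets, any two of which differ in at least $\kappa n$ workers.

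When $q=2$, a one-dimensional bounded sum can replace the shuffle. Honest workers submit $\pm1$, and the server reads a sum $S$ as the histogram $((n_t+S)/2,(n_t-S)/2)$. This pair has total $n_t$ and dominates the honest histogram. Our upper bounds on the error use no other property of the channel.

### 4.3 Security Analysis

**Analysis of the Attack.** The attack succeeds as long as the answers are valid.

**Lemma 1.** *Assume (2). Fix $P$ and an answer rule, and let $\eta$ be the probability that the reference run contains an invalid answer. Under Algorithm 1, the real run equals the reference run except with probability $\eta+0.02$.*

*If every round is a shuffle and $b^2s\ge10^6q^3T^2$, a blind adversary can make the two runs agree, under a suitable coupling, except with probability $\eta+0.03$.*

For a Gaussian with a random mean, valid answers can be given without knowing the mean. The server then learns nothing about it.

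**Theorem 1.** *Assume (2). For every $(q,s,T)$-protocol there are $\omega^*$ with $\|\omega^*\|\le\sqrt d$ and an attack such that, with probability at least $0.7$,*

$$\|\hat\omega-\omega^*\|>\frac b{256}\sqrt{\frac d{\Lambda\ln q}}.$$

*Under the additional conditions of Lemma 1, the adversary can be blind. If each worker holds $m$ independent samples, the bound holds after division by $\sqrt m$.*

The attack also applies to arbitrary tasks. A *task* is a class of distributions, with a set of acceptable outputs for each.

**Theorem 2.**

*(a) Assume (2). If a $(q,s,T)$-protocol that uses only shuffles solves a task with probability $p$ against every attack, then an SQ algorithm solves it with probability at least $p-0.02$, using at most $qT$ queries of tolerance $b/(16q)$.*

*(b) Suppose that an SQ algorithm solves a task with probability $p$ using $Q$ queries of tolerance $\tau\in[4b,1]$. Let $\epsilon,\delta\in(0,1)$ and*

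$$n\ge CQ\left(\frac{\ln(2/\tau)}{\tau^2}+\frac{\ln^2(2Q/\delta)}{\epsilon^2}\right),$$

*where $C$ is universal. Then $Q$ rounds of SPS form an $(\epsilon,\delta)$-differentially private $(3,n,Q)$-protocol that solves the task with probability at least $p-0.01$ against every attack.*

Thus SQ lower bounds become unconditional lower bounds on the number of rounds, within the range allowed by (2).

**Analysis of the Scheme.** The next theorem needs no assumption on the data.

**Theorem 3.** *There is a fixed outcome of $\mathsf{Init}$ with at most $n^2L(\ell+1)$ rounds that has the following property. For every dataset and every attack, $\mathsf{Decode}$ outputs fewer than $L$ datasets, and one of them differs from the true dataset in fewer than $\kappa n$ workers.*

Combining the attack with the scheme gives our main result.

**Theorem 4.** *There are universal constants $c,C>0$ with the following property. Let $0<b\le c$, $d\le cn$, $2\le q\le n$, $1\le s\le n$ and $T\ge(nd)^C$.*

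*(a) If $q\ln T\le c\,b^2s$, then*

$$c\,b\sqrt{\frac d{\ln q\,\ln T}}\ \le\ \mathcal E(q,s,T)\ \le\ C\,b\sqrt{1+\frac d{\ln T}}.$$

*(b) If $q\ln T\ge C\,b^2s$, then*

$$\mathcal E(q,s,T)\le C\left(b+\sqrt{\frac dn}+\frac{b^2s}{q\ln T}\right).$$

*The upper bounds are attained with shuffles alone and, for $q=2$, with bounded sums alone.*

**Corollary 1.** *Let $b$ and $d/n$ be below a sufficiently small universal constant, and let $2\le q\le n$. The least $T^*$ with $\mathcal E(q,s,T^*)\le1$ satisfies*

$$\ln(100qT^*)\gtrsim b^2\min\left\{\frac sq,\frac d{\ln q}\right\},\qquad\ln T^*\lesssim b^2\min\left\{\frac sq,\,d\right\}+\ln(nd).$$

## 5 Efficiency Analysis and Comparison

Table 1 summarizes the bounds under the hypotheses of Theorem 4.

**TABLE 1.** Minimax Error for Gaussian Mean Estimation

| What the server sees | Regime | Error |
|---|---|---|
| Individual samples [6] | any | $\Theta(b+\sqrt{d/n})$ |
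| Shuffled trits or bounded sums | $\ln T\ll b^2s$ and $\ln T\le d$ | $\Theta(b\sqrt{d/\ln T})$ |
| Shuffled $q$-ary symbols | $q\ln T\ll b^2s$ | $\Omega(b\sqrt{d/(\ln q\ln T)})$ |
| Shuffled $q$-ary symbols | $q\ln T\gg b^2s$ | $O(1)$ |
| Shuffled $q$-ary symbols | $q\ln T\ge bs$ | $\Theta(b+\sqrt{d/n})$ |

**Consequences for DPBFL.** Suppose that $b^2n\ge600\ln(300Kd)$ and that each worker draws $m$ samples in total. By Theorem 1, every scheme that runs $K$ iterations with coordinate-wise sums of $d$ trits has squared error $\Omega(b^2d/(m\ln(300Kd)))$. No choice of penalty, step size or local update removes the dimension factor. The Byzantine error is governed by the trace of the gradient covariance, whereas filters on individual updates depend only on its largest eigenvalue [8].

**Consequences for Secure Aggregation.** A Euclidean norm check behaves like a one-bit message, however long the vector is. For fixed $b$, cohorts larger than a constant multiple of $\ln T$ already force the dimension factor. Secure sums over buckets can therefore be dimension-free only when the buckets are small.

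**Limitations.** The decoder takes exponential time and reconstructs the workers' data. It establishes that the threshold is tight, but it is not a private protocol. For growing $q$, a factor $\sqrt{\ln q}$ remains between the bounds of Theorem 4(a). We do not prove that the last term of Theorem 4(b) is necessary. The lower bounds do not cover general multiparty computation or validity checks other than those of Definition 1. Against blind adversaries, they require shuffles and much larger cohorts.

## 6 Conclusion

For Gaussian mean estimation against a rushing adversary, the cost of hiding individual updates is decided by comparing $q\ln T$ with $b^2s$. Below this threshold, the error grows with the dimension, and shuffle protocols are no stronger than statistical queries. Above it, under the hypotheses of Theorem 4, the error is dimension-free. The threshold against blind adversaries remains open.

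## References

[1] X. Ma, X. Sun, Y. Wu, Z. Liu, X. Chen, and C. Dong, "Differentially private Byzantine-robust federated learning," *IEEE Trans. Parallel Distrib. Syst.*, 2022.

[2] L. Li, W. Xu, T. Chen, G. B. Giannakis, and Q. Ling, "RSA: Byzantine-robust stochastic aggregation methods for distributed learning from heterogeneous datasets," in *Proc. AAAI*, 2019.

[3] P. Kairouz *et al.*, "Advances and open problems in federated learning," *Found. Trends Mach. Learn.*, 2021.

[4] H. Corrigan-Gibbs and D. Boneh, "Prio: Private, robust, and scalable computation of aggregate statistics," in *Proc. NSDI*, 2017.

[5] J. Bell *et al.*, "ACORN: Input validation for secure aggregation," in *Proc. USENIX Security*, 2023.

[6] M. Chen, C. Gao, and Z. Ren, "Robust covariance and scatter matrix estimation under Huber's contamination model," *Ann. Statist.*, 2018.

[7] I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra, and A. Stewart, "Robust estimators in high dimensions without the computational intractability," in *Proc. FOCS*, 2016.

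[8] Y. Allouah, R. Guerraoui, and J. Stephan, "Towards trustworthy federated learning with untrusted participants," in *Proc. ICML*, 2025.

[9] B. Zhu *et al.*, "Byzantine-robust federated learning with optimal statistical rates and privacy guarantees," 2022, *arXiv:2205.11765*.

[10] S. P. Karimireddy, L. He, and M. Jaggi, "Learning from history for Byzantine robust optimization," in *Proc. ICML*, 2021.

[11] A. Cheu, A. Smith, and J. Ullman, "Manipulation attacks in local differential privacy," in *Proc. IEEE Symp. Secur. Privacy*, 2021.

[12] J. Acharya, Z. Sun, and H. Zhang, "Robust testing and estimation under manipulation attacks," in *Proc. ICML*, 2021.

[13] Y. Allouah, R. Guerraoui, N. Gupta, R. Pinot, and J. Stephan, "On the privacy-robustness-utility trilemma in distributed learning," in *Proc. ICML*, 2023.

[14] M. Xiang, S. Ioannidis, E. Yeh, C. Joe-Wong, and L. Su, "Optimal Byzantine-resilient federated learning with user-level differential privacy," 2026, *arXiv:2611.10898*.

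[15] S. Wang *et al.*, "Defense against poisoning attacks under shuffle-DP," 2026, *arXiv:2605.00625*.

[16] Y. Li *et al.*, "RAIN: Secure and robust aggregation under shuffle model of differential privacy," 2026, *arXiv:2603.03108*.

[17] M. Kearns, "Efficient noise-tolerant learning from statistical queries," *J. ACM*, 1998.

[18] E. Abbe, P. Kamath, E. Malach, C. Sandon, and N. Srebro, "On the power of differentiable learning versus PAC and SQ learning," in *Proc. NeurIPS*, 2021.

[19] I. Dinur and K. Nissim, "Revealing information while preserving privacy," in *Proc. PODS*, 2003.

[20] M. Ben-Or and N. Linial, "Collective coin flipping, robust voting schemes and minima of Banzhaf values," in *Proc. FOCS*, 1985.

[21] I. Diakonikolas, D. Kane, and A. Stewart, "Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures," in *Proc. FOCS*, 2017.

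[22] B. Balle, J. Bell, A. Gascón, and K. Nissim, "The privacy blanket of the shuffle model," in *Proc. CRYPTO*, 2019.

[23] C. Dwork and A. Roth, "The algorithmic foundations of differential privacy," *Found. Trends Theor. Comput. Sci.*, 2014.

[24] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge Univ. Press, 2014, ch. 11.

[25] M. Talagrand, *Upper and Lower Bounds for Stochastic Processes*. Springer, 2014.

[26] L. Devroye and G. Lugosi, *Combinatorial Methods in Density Estimation*. Springer, 2001.

[27] A. Blum, C. Dwork, F. McSherry, and K. Nissim, "Practical privacy: The SuLQ framework," in *Proc. PODS*, 2005.

## Appendix

### A. Proof of Lemma 1

Let $\mathcal B$ be the set selected in Algorithm 1. By Fact 1 and (2), $\mathbb P[|\mathcal B|>bn]\le e^{-bn/6}\le e^{-\Lambda}$.

Condition on a reference run in which all answers are valid. This does not change the law of the data, the seeds or $\mathcal B$. Let $N_t$ be the honest aggregate that would be submitted after the first $t-1$ reference rounds:

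$$N_t=\sum_{i\in\mathcal C_t}\mathbf 1[i\notin\mathcal B]\,\phi_{i,t}(\xi_i,\mathrm{seed}_i).$$

The summands are independent, and $\mathbb EN_t=(1-b/2)n_t\mu_t$.

*Shuffle rounds.* Apply Fact 1 with $u=b/8$ to each coordinate. Since $\mu_t\le a_t$, we obtain $N_t\le M_t\le Z_t$ except with probability $qe^{-\Lambda}$. In that case $Z_t-N_t$ is a nonnegative integer vector with total $|\mathcal B\cap\mathcal C_t|$, so the Byzantine workers can submit it.

*Bounded-sum rounds.* We have $\mathbb E\|N_t-\mathbb EN_t\|\le\sqrt{n_t}$. Changing one summand changes this norm by at most 2. By McDiarmid's inequality and (2), except with probability $e^{-\Lambda}$,

$$\|N_t-\mathbb EN_t\|\le(1+\sqrt{2\Lambda})\sqrt{n_t}\le2\sqrt{\Lambda n_t}\le bn_t/8.$$

Validity then gives $\|Z_t-N_t\|\le bn_t/4$. By Fact 1, $|\mathcal B\cap\mathcal C_t|\ge bn_t/4$ except with probability $e^{-bn_t/16}\le e^{-\Lambda}$. The Byzantine members can thus split $Z_t-N_t$ equally among themselves.

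The failure probabilities add up to at most $(qT+1)e^{-\Lambda}\le0.02$. If no failure occurs, induction on $t$ shows that the real run equals the reference run.

*Blind adversary.* The adversary draws its own independent copy of all data and seeds. In round $t$, it computes the honest aggregate $N'_t$ of this copy along the actual history. If $N'_t\le M_t$, it submits $Z_t-N'_t$, and the server receives $Z_t+N_t-N'_t$.

Fix $R$, $\mathcal B$, both copies and the history. The first $q-1$ coordinates of $Z_t$ are independent and uniform on $w_t+1$ consecutive values, and they determine the last coordinate. Also, $N_t-N'_t$ has total zero. Hence the received aggregate and $Z_t$ are at total variation distance at most $\|N_t-N'_t\|_1/(w_t+1)$. Couple them maximally for as long as the two runs agree.

Along the reference run, the argument above shows that $|\mathcal B|\le bn$ and $N'_t\le M_t$ for all $t$, except with probability $\eta+0.02$. Given the reference run and $\mathcal B$, the vectors $N_t$ and $N'_t$ are i.i.d., and $\operatorname{Var}N_{t,y}\le\mathbb EN_{t,y}$. Cauchy–Schwarz therefore gives $\mathbb E\|N_t-N'_t\|_1\le\sqrt{2qn_t}$. Since $w_t+1\ge bn_t/(7q)$, the couplings fail with total probability at most $10Tq^{3/2}/(b\sqrt s)\le0.01$. ∎

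### B. Proof of Theorem 1

Draw $\omega^*\sim\mathcal N(0,\sigma^2I_d)$, where $\sigma=b/(32\sqrt{\Lambda\ln q})$. For a query $\psi$, let

$$\mu(\omega)=\mathbb E_{\xi\sim\mathcal N(\omega,I_d)}\psi(\xi),\qquad\bar\mu=\mathbb E\,\mu(\omega^*).$$

The vectors $\omega^*/\sigma$ and $\xi/\sqrt{1+\sigma^2}$ satisfy the hypothesis of Fact 2 with $\rho\le\sigma$. We define answers that depend only on $\psi$.

*Shuffle rounds.* Put $k=32\Lambda/b$ and $\nu=\sigma^2k=b/(32\ln q)$. Answer with

$$a_y=e^{b/32}\,\bar\mu_y^{1/(1+\nu)}.$$

Since $\sum_y\bar\mu_y=1$, concavity gives $\sum_ya_y\le e^{b/32}q^\nu=e^{b/16}\le1+b/8$. Because $0\le\psi_y\le1$, Fact 2 gives

$$\|\mu_y(\omega^*)\|_{L^k}\le\|\psi_y(\xi)\|_{L^{1+\nu}}\le\bar\mu_y^{1/(1+\nu)}.$$

By Markov's inequality, $\mathbb P[\mu_y(\omega^*)>a_y]\le e^{-kb/32}=e^{-\Lambda}$. The answer is therefore invalid with probability at most $qe^{-\Lambda}$.

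*Bounded-sum rounds.* Answer with $a=\bar\mu$. Summing the variance bound of Fact 2 over the coordinates of $\psi$ gives $\mathbb E\|\mu(\omega^*)-\bar\mu\|^2\le\sigma^2$. The map $\mu$ is 1-Lipschitz, because $\|\psi\|\le1$ and the total variation distance between $\mathcal N(\omega,I_d)$ and $\mathcal N(\omega',I_d)$ is at most $\|\omega-\omega'\|/2$. By Gaussian concentration, except with probability $e^{-\Lambda}$,

$$\|\mu(\omega^*)-\bar\mu\|\le\sigma(1+\sqrt{2\Lambda})\le b/8.$$

*Conclusion.* The reference run is independent of $\omega^*$. Hence so is each of its queries, and it contains an invalid answer with probability at most $qTe^{-\Lambda}=0.01$. By Lemma 1, the real output equals the reference output $\omega^\circ$ with probability at least $0.96$, for either kind of adversary.

Among balls of a given radius, the centered one has the largest Gaussian measure. Since $\omega^\circ$ is independent of $\omega^*$,

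$$\mathbb P\big[\|\omega^\circ-\omega^*\|\le\sigma\sqrt d/8\big]\le\mathbb P[\chi^2_d\le d/64]\le(e/64)^{d/2}<0.21.$$

Also, $\mathbb P[\|\omega^*\|>\sqrt d]\le\sigma^2<0.01$. With probability at least $0.74$, therefore, $\omega^*$ is admissible and the error exceeds $\sigma\sqrt d/8$. Averaging yields a fixed $\omega^*$ and a fixed Byzantine set with the claimed property.

Finally, suppose that a worker has $m$ samples with mean $\bar\xi$. Then $\sqrt m\,\bar\xi\sim\mathcal N(\sqrt m\,\omega^*,I_d)$. The residuals are independent of $\bar\xi$ and their law does not depend on $\omega^*$, so they can be treated as part of the seed. Apply the one-sample bound to $\sqrt m\,\omega^*$. ∎

### C. Proof of Theorem 2

*(a)* The SQ algorithm samples $R$ and simulates the reference run. In round $t$, it submits the $q$ coordinates of $\psi_t$ to the oracle and adds $b/(16q)$ to each reply. The resulting vector dominates $\mu_t$ and has total at most $1+b/8$, so it is a valid answer.

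Each fixed oracle thus defines an answer rule with $\eta=0$. By Lemma 1, the simulated output agrees, with probability at least $0.98$, with the output of the protocol under a legitimate attack.

*(b)* To answer a query $\psi$, each worker draws a sign with mean $2\psi(\xi_i)-1$ and applies SPS with $\gamma=1/2$. The resulting trit $y_i$ has mean $\mathbb E_P\psi-1/2$. The server computes $1/2+\frac1n\sum_iy_i$, clips it to $[0,1]$ and rounds it to a multiple of $\tau/2$.

Fix the coins of the SQ algorithm. Whatever the adversary does, there are at most $Q(4/\tau)^Q$ possible histories of rounded answers. For each history, consider the average that would arise if all $n$ workers were honest. By Hoeffding's inequality, it deviates from its mean by more than $\tau/4$ with probability at most $2e^{-n\tau^2/32}$. A union bound shows that, with probability at least $0.99$, no such deviation occurs. Byzantine workers add error at most $2b\le\tau/2$, and rounding adds at most $\tau/4$. All answers then have tolerance $\tau$.

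For privacy, take $\epsilon_1=\epsilon/\sqrt{8Q\ln(2/\delta)}$ and $\delta_1=\delta/(2Q)$. There are at least $3n/4$ honest workers, so (1) holds when $C$ is large. Given the history, each honest histogram is a mixture of SPS executions, and replacing one worker's data affects only that worker's sign. Each round is therefore $(\epsilon_1,\delta_1)$-differentially private. Advanced composition [23, Corollary 3.21] completes the proof. ∎

### D. Proof of Theorem 3

Call $(x^j,B^j)_{j\le L}$ a *separated family* if $|B^j|\le bn$ for all $j$ and any two of the datasets $x^j$ differ in at least $\kappa n$ workers. We show that a random round refutes a fixed separated family with probability at least $1/n$, whatever histogram the server receives.

Let $G_g$ be the set of cohort members in group $g$, and define

$$U_{g,j}=\sum_{i\in G_g}\chi(i,x_i^j),\qquad\beta_g=\max_j|G_g\cap B^j|,$$

$$X=\sum_{g=1}^J\Big(\tfrac12\big(\max_jU_{g,j}-\min_jU_{g,j}\big)-2\beta_g\Big).$$

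Suppose that a histogram $Z$ is consistent with every member of the family. Then, for all $g$ and $j$,

$$Z_{(g,\pm1)}\ge\frac{|G_g|\pm U_{g,j}}2-\beta_g.$$

Choose the best $j$ for each symbol and add these inequalities. The total of $Z$ and $\sum_g|G_g|$ both equal the cohort size, so $X\le0$. Any round that is not skipped and has $X>0$ therefore refutes the family.

Each worker belongs to $G_g$ independently with probability $\pi/J$, and $s\le\pi n\le2s$. By Jensen's inequality and Fact 1,

$$\mathbb E\beta_g\le\ln\sum_j\mathbb Ee^{|G_g\cap B^j|}\le\ln L+3.5\,bs/J.$$

For $j\ne j'$, the number of workers in $G_g$ on which $x^j$ and $x^{j'}$ differ is binomial, with mean at least $\kappa s/J$. If $C_1\ge16$, then $\kappa s/J\ge16\ln L$. By Fact 1, all these numbers are at least $\kappa s/(2J)$, except with probability

$$\binom L2e^{-\kappa s/(8J)}\le\frac12.$$

On this event, the indicator vectors of the sets $\{(i,x_i^j):i\in G_g\}$ have pairwise squared distances at least $\kappa s/J$. Apply Fact 3 to the signs on this event. Off the event, the conditional expectation of $\max_jU_{g,j}$ is nonnegative. Hence

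$$\mathbb E\max_jU_{g,j}\ge\frac{c_0}2\sqrt{\frac{\kappa s\ln L}J}.$$

By symmetry, $-\min_jU_{g,j}$ has the same expectation. Using (4),

$$\mathbb EX\ge\frac{c_0}2\sqrt{\kappa sh}-2h-7bs\ge\frac{c_0}2\sqrt{\frac{C_1}2}\,(h+bs)-2h-7bs.$$

Since $h\ge\ln2$, this is at least 3 when $C_1$ is large.

The variable $X$ never exceeds the cohort size. A round is skipped with probability at most $e^{-s/4}$, and $X<s$ in that case. Skipped rounds thus contribute at most $se^{-s/4}<2$ to $\mathbb EX$. As $X\le n$, the probability that the round is used and $X>0$ is at least $1/n$.

There are at most $2^{nL(\ell+1)}$ separated families. Each survives $n^2L(\ell+1)$ independent rounds with probability at most $e^{-nL(\ell+1)}$. Some outcome of $\mathsf{Init}$ therefore refutes all of them, and for this outcome the list always has fewer than $L$ members.

The true dataset, with arbitrary entries for the Byzantine workers, is consistent with $B=\mathcal B$. By maximality of the list, it differs from some member in fewer than $\kappa n$ workers. ∎

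### E. Proof of Theorem 4

For the upper bounds, assign an unused sample to each Byzantine worker, so that $\xi_1,\dots,\xi_n$ are i.i.d. In a binary vote of all workers, the adversary changes the fraction of either outcome by at most $b$.

*Part (a), lower bound.* Since $q\le n\le T$, we have $\Lambda\asymp\ln T$. Condition (2) holds for small $c$, and Theorem 1 applies.

*Part (a), upper bound.* Put $\alpha=b+\sqrt{\ln(200T)/(2n)}$. We prove that, whenever $T\ge(nd)^C$ and $\alpha\le1/4$,

$$\mathcal E(q,s,T)\lesssim\alpha\sqrt{1+d/\ln T}.\tag{5}$$

In the regime of part (a) we have $\alpha\le2b$, so (5) suffices.

Split the coordinates into $\lceil d/u\rceil$ blocks of size at most $u=\min\{d,\lfloor\frac14\ln T\rfloor\}$. In each block, take a $1/2$-net of the unit sphere of size at most $5^u\le\sqrt T$. For every net vector $v$ and every multiple $z$ of $1/\sqrt n$ in $[-\sqrt d-2,\sqrt d+2]$, hold a vote on whether $\langle v,\xi_i\rangle\le z$. This takes at most $T$ rounds.

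By Hoeffding's inequality, with probability at least $0.99$, every observed fraction is within $\alpha$ of $\Phi(z-\langle v,\omega^*\rangle)$. Let $z_v$ be the smallest $z$ whose fraction is at least $1/2$. Then

$$|z_v-\langle v,\omega^*\rangle|\le3\alpha+1/\sqrt n\le4\alpha.$$

Output any $\hat\omega$ with $|z_v-\langle v,\hat\omega\rangle|\le4\alpha$ for all $v$. By the net property, each block of $\hat\omega-\omega^*$ has norm at most $16\alpha$. This proves (5).

*Part (b), parameters.* Larger cohorts are allowed, so replace $s$ by $\max\{s,\min\{n,\lceil1/b\rceil\}\}$. This increases $b^2s$ by at most $2b$, and afterwards $bs\ge1$ or $s=n$. Put $u=\max\{bs,1\}$ and

$$J=\min\{\lfloor q/2\rfloor,\lfloor u\rfloor\},\qquad L=\min\{\lfloor T^{1/4}\rfloor,\lceil e^{u/J}\rceil\}.$$

Then $h\asymp\min\{q\ln T,u\}$. In terms of the original $s$, (4) gives

$$\kappa\lesssim b+\frac1n+\frac{b^2s}{q\ln T}.$$

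Now let $\alpha=\kappa+b+(C_0+1)\sqrt{d/n}$. The hypotheses ensure that $\alpha\le1/6$.

*Part (b), candidates.* Each worker clips its coordinates to $[-10nd,10nd]$ and rounds them to multiples of $1/\sqrt n$. This gives a string of $\ell=O(d\ln(nd))$ bits. Run the scheme of Theorem 3 on these strings.

With probability at least $0.98$, no coordinate is clipped and the event of Fact 4 holds. Assume both. Rounding moves each point by at most $\sqrt{d/n}$. Hence some list member has an empirical measure within $\alpha$ of $\mathcal N(\omega^*,I_d)$ on every halfspace.

For each list member, choose a point $\omega_j$ such that $\mathcal N(\omega_j,I_d)$ is within $\alpha$ of that member's empirical measure on every halfspace. Discard the member if no such point exists. The good member is not discarded, and its point $\omega_{j^*}$ satisfies

$$2\Phi(\|\omega_{j^*}-\omega^*\|/2)-1\le2\alpha.$$

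Therefore $\|\omega_{j^*}-\omega^*\|\le6\alpha$.

*Part (b), selection.* We finish with a Scheffé-type tournament [26]. For each pair of candidates at distance at least $24\alpha$, all workers vote for the one closer to their sample. Output a candidate that wins a strict majority in all of its votes.

In any vote involving $\omega_{j^*}$, the point $\omega^*$ lies on the side of $\omega_{j^*}$, at distance at least $6\alpha$ from the bisector. That side has Gaussian measure at least $1/2+2\alpha$. Fact 4 holds uniformly over halfspaces, so it applies to these data-dependent votes. The candidate $\omega_{j^*}$ thus receives a fraction of at least $1/2+\alpha$ and wins every vote in which it takes part.

It follows that an output exists and lies within $24\alpha$ of $\omega_{j^*}$. Its error is at most $30\alpha$. The number of rounds is at most $n^2L(\ell+1)+L^2\le T$. ∎

### F. Proof of Corollary 1

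If $\mathcal E(q,s,T)\le1$, then either (2) fails or the bound of Theorem 1 is at most 1. This gives the lower bound.

For the upper bound, let $C'$ be a large constant. If $s/q\le d$, take $\ln T\approx C'(b^2s/q+\ln(nd))$ and apply Theorem 4(b). Otherwise, take $\ln T\approx C'(b^2d+\ln(nd))$ and apply (5). In both cases the error is at most 1 once $C'$ is large enough and then $b$ and $d/n$ are small enough. ∎
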